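# Data-Adaptive Censoring for Principal Components over Networks: The Exact Retention Threshold in the Gaussian Spiked Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censoring saves computation and communication by erasing data at the node that observes them. This paper determines how many data must survive if the goal is to learn a principal component. The setting is the rank-one Gaussian spiked model, with known strength $\lambda$, a uniformly random direction, and dimension $p\to\infty$. The stream has length $n=p^{1+a+o(1)}$, with $n/p\to\infty$. Each datum is retained or erased on arrival, by an arbitrary rule that may depend on everything retained so far. The critical number of retained data is shown to be
$$\big(1-e^{-1/(2a)}\big)\,p/\lambda^2 .$$
Below it by a constant factor, every rule and estimator has vanishing correlation with the component. Above it by a constant factor, a threshold algorithm has vanishing error. Censoring therefore lowers the classical requirement $p/\lambda^2$ by a constant factor exactly when $a>0$. The exponent of the best correlation below the threshold is also found. When batch sizes are fixed in advance, order $\ln p$ feedback rounds are necessary and sufficient for this gain. The threshold is attained over connected networks whose size times diameter is $o(p/\ln p)$.

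## I. Introduction

A network often observes far more data than it can afford to process or exchange. Wang, Yu, Ling, Berberidis and Giannakis [1] addressed this for linear regression. Their nodes compare each datum with the current estimate, and run a recursive least-squares (RLS) update only if the innovation is large. They propose carrying the idea to other tasks, among them clustering and matrix completion.

Such low-rank tasks have an obstacle that regression lacks. Judging a datum requires an estimate, yet in high dimension no estimate correlates with the truth until a critical number of data has been collected. It is thus unclear whether censoring can reduce that number at all. We settle this question for the simplest low-rank task, the estimation of one principal component from Gaussian data.

### A. Related works

Censoring originates in decentralized detection [3], and was developed for estimation in [4], [2] and [1]. The guarantees of [1] and [2] concern particular innovation tests for linear models. High-dimensional analyses of data selection, such as [5] and [6], treat supervised problems and specified families of rules. The lower bound here covers all online rules and all estimators.

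Without selection, the leading sample eigenvector becomes informative at $p/\lambda^2$ data. This is the Baik–Ben Arous–Péché (BBP) transition [7]–[10], and no estimator becomes informative earlier [11]. Streaming methods such as the block power iteration [12] limit memory but process every datum. For Oja's iteration the transition occurs at order $p\ln p$ data [13]. Adaptive sensing [14] compresses each datum instead of selecting among data. To our knowledge, the effect of adaptive selection on the BBP threshold has not been determined.

The closest technique is that of Simchowitz, El Alaoui and Recht [15]. They use truncated likelihoods to show that matrix–vector queries increase the correlation with a spike at most geometrically. We borrow the idea of truncating at a growing level. Our proof also uses Föllmer's coupling [16], and the integration by parts behind the van Trees inequality [17].

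### B. Contributions and organization

Section II states the problem and the algorithm. Section III gives the lower bound (Theorem 1), its attainment (Theorem 2), the required number of feedback rounds (Theorem 3), and the network implementation. Section IV evaluates the threshold. Proofs are in the appendices.

*Notation.* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_{L^r}$ the moment norm. $Q$ is the standard Gaussian tail function, and $[\,\cdot\,]_r$ is projection onto $[-r,r]$. Positive constants $c,C$ may change between lines, and depend neither on $p$ nor on the censoring rule. A quantity is *negligible* if it decays faster than every power of $1/p$.

## II. Context and Algorithms

### A. Problem statement

Given an unknown unit vector $v\in\mathbb R^p$, the data $x_1,\dots,x_n$ are independent with law
$$\mu_v:=\mathcal N(0,I+\lambda vv^T).$$
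With $\mu_0:=\mathcal N(0,I)$ and $\beta:=\lambda/(1+\lambda)$, the density of $\mu_v$ relative to $\mu_0$ is $L(x^Tv)$, where
$$L(\xi):=(1+\lambda)^{-1/2}e^{\beta\xi^2/2}.$$

The *record* consists of a random seed, and the indices and values of all data retained so far. At step $t$, a *scheme* chooses a measurable function $c_t:\mathbb R^p\to[0,1]$ from the record. It retains $x_t$ with probability $c_t(x_t)$, and otherwise erases it. It retains at most $k$ data, and finally computes a unit vector $u$ from the record. Computation is unrestricted, and the estimator may exploit the times at which nothing was retained.

A scheme has *$R$ rounds* if it has batch sizes $k_1,\dots,k_R$ fixed in advance, with sum at most $k$. Round $r$ uses one retention function, chosen at its start, until $k_r$ data are retained or the stream ends.

**Remark 1.** In a network of $J$ nodes, order the data by time slot and then by node. Suppose that censored data leave no trace in any node's state. Then every state is a function of the record, so lower bounds for schemes hold for every topology and message protocol.

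### B. The uncensored problem revisited

For vectors $y_1,y_2,\dots$, put $\gamma_j:=\lambda^2j/p$ and define the RLS-type recursion
$$\Phi_0=pI,\qquad \Phi_j=\Phi_{j-1}+\lambda I-\beta y_jy_j^T. \tag{1}$$
For uncensored data and a uniform prior, the posterior of $v$ is proportional to $e^{-v^T\Phi_jv/2}$ on the sphere. This Gaussian representation is familiar from spherical spin glasses [18]. If $\gamma_j\to\gamma<1$, Lemma 2 shows that $\Phi_j$ is positive definite with high probability, and that
$$p\operatorname{tr}\Phi_j^{-2}\to\frac1{1-\gamma},\qquad p\,v^T\Phi_j^{-1}v\to\frac1{1-\gamma}. \tag{2}$$
Such data cannot locate $v$ by themselves. However, applying $\Phi_j^{-1}$ to an independent weak estimate multiplies its squared correlation by $1/(1-\gamma)$.

### C. A censoring-based algorithm

A **round** with direction $u$ and size $B$ retains $x$ if and only if
$$|u^Tx|>\tau,$$
until $B$ data are retained. For each of them, it forms $y_i$ by replacing the component of $x_i$ along $u$ with a fresh $\mathcal N(0,1)$ variable. It returns
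$$\Lambda:=\Big(\sum_i(u^Tx_i)^2\Big)^{1/2},\qquad h:=\Lambda^{-1}\sum_i(u^Tx_i)\,y_i .$$
A **power step** is a round followed by replacing $u$ with the normalization of $u+h/\Lambda$. It is a censored version of the block power iteration [12]. A **burst** consists of $\lceil\sqrt\tau\rceil$ power steps of size $\lceil p/\tau\rceil$.

**Algorithm 1** (parameters $\tau,\delta,S,M,N$)

1. Draw $u$ uniformly from the sphere and run a burst.
2. For each stage $s=0,\dots,S-1$, freeze the matrix $\Phi$ given by (1) for all $y_i$ so far, and set $\varrho_s=\delta/(1-s\delta)$. Then repeat $\lfloor\tau^2\rfloor$ times:
   - Run a round with direction $u$ and size $\lceil\delta p/(\lambda^2\tau^2)\rceil$.
   - Set $f\leftarrow h$ in the first round of the stage, and $f\leftarrow(f+\sqrt{\varrho_s}\,h)/\sqrt{1+\varrho_s}$ afterwards.
   - Set $u\leftarrow\Phi^{-1}f/\|\Phi^{-1}f\|$.
3. Run $N$ power steps of size $\lceil Mp/\tau^2\rceil$, and then a burst.

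The algorithm returns its current $u$ if the stream ends early.

## III. Development and Performance Analysis

### A. Derivation of the threshold

This subsection is informal and is not used in the proofs. A stream of length $p^{1+a}$ permits $\tau^2\approx2a\ln p$. If $\alpha=u^Tv$ is small, a round returns standard Gaussian noise plus about $\lambda\tau\sqrt B\,\alpha v$. By (2), this adds $\lambda^2\tau^2B\alpha^2/(p(1-\gamma))$ to the squared correlation. Hence
$$\frac{d\ln\alpha^2}{d\gamma}\approx\frac{2a\ln p}{1-\gamma}.$$
Starting from $\alpha^2\approx1/p$, we expect $\alpha^2\approx p^{\mathcal E(a,\gamma)}$, where
$$\mathcal E(a,\gamma):=-1+2a\ln\frac1{1-\gamma}.$$
This exponent vanishes at
$$\gamma^*(a):=1-e^{-1/(2a)},\qquad\text{and we set }\gamma^*(0):=1 .$$
The main difficulty is to prove that no other retention rule gives faster growth.

### B. Fundamental limits

**(as1)** *The direction $v$ is uniform on the unit sphere, and the data are i.i.d. $\mu_v$ given $v$. The strength $\lambda>0$ is fixed and known.*

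**(as2)** *As $p\to\infty$, we have $\lambda^2k/p\to\gamma\in(0,\infty)$, $n/p\to\infty$, and $\ln(n/p)/\ln p\to a\in[0,\infty)$.*

**Theorem 1.** *Under (as1) and (as2), if $\gamma<\gamma^*(a)$, then uniformly over all schemes*
$$E[(u^Tv)^2]\le p^{\mathcal E(a,\gamma)+o(1)}\to0 .$$

**Theorem 2.** *Under (as1) and (as2), there are schemes with $O(\ln p)$ rounds that achieve the following.*

*(i) If $\gamma<\gamma^*(a)$ and $\epsilon>0$, then $(u^Tv)^2\ge p^{\mathcal E(a,\gamma)-\epsilon}$ with probability tending to one.*

*(ii) If $\gamma>\gamma^*(a)$, then $(u^Tv)^2\to1$ in probability.*

*For $a>0$ one can use Algorithm 1, omitting step 3 in case (i). It takes $O(np+p^3)$ arithmetic operations.*

The best limiting squared correlation thus jumps from zero to one at $\gamma^*(a)$. Below the threshold, the best expected squared correlation equals $p^{\mathcal E(a,\gamma)+o(1)}$.

Theorem 1 also covers shorter streams, since a scheme can ignore data. Hence censoring at a fixed ratio, as in [1], cannot lower the number of retained data at which the component first becomes visible. Neither can keeping one datum in every $(\ln p)^{100}$.

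Nodes must also receive new retention rules, and the next result shows how often.

**Theorem 3.** *Under (as1) and (as2), let $\gamma<1$. There is $c_0=c_0(\lambda,\gamma,a)>0$ such that, for large $p$, every scheme with at most $c_0\ln p$ rounds has $E[(u^Tv)^2]\le p^{-1/2}$.*

For $\gamma^*(a)<\gamma<1$, the required number of rounds is therefore of exact order $\ln p$.

### C. Threshold setting and network operation

Algorithm 1 uses $\tau^2=2a_0\ln p$, with $a_0$ slightly below $a$. A censored datum costs one inner product and no transmission.

Consider a connected network with $J$ nodes, diameter $D$, and a shared seed. Each node observes one datum per slot. Messages travel one hop per slot, and a link may carry several messages in a slot.

**Corollary 1.** *If $a>0$ and $J(D+1)=o(p/\ln p)$, every node attains the accuracy in Theorem 2. Only the links of a spanning tree are used, and each carries at most $k$ messages of $p+O(1)$ real numbers.*

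*Proof.* Flood each retained pair $(u^Tx,y)$, with its slot and node index, over a spanning tree of diameter at most $2D$. Define the batch as the first $B$ retained data in the order of Remark 1. All nodes know it $2D$ slots after its last datum. They compute the same update and start the next round together.

At most $J(2D+1)$ data arrive during each wait. Over $O(\ln p)$ rounds this wastes $o(p)$ data, retained or not. The parameters in Appendix C leave slack of order at least $p$ in both $k$ and $n$. ∎

## IV. Numerical Values

Table I evaluates the limiting formula. It is not a simulation, and no accuracy at a given finite $p$ is claimed.

**Table I.** Critical number of retained data, as a fraction of $p/\lambda^2$.

| Stream length $n$ | $p^{1+o(1)}$ | $p^{1.1}$ | $p^{1.25}$ | $p^{1.5}$ | $p^2$ | $p^3$ |
|---|---|---|---|---|---|---|
| $\gamma^*$ | 1 | 0.993 | 0.865 | 0.632 | 0.393 | 0.221 |

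## V. Concluding Remarks

In the Gaussian spiked model, censoring can reveal a principal component from fewer retained data than the BBP threshold. Doing so requires a polynomially longer stream and, for fixed batch sizes, logarithmically many feedback rounds. A test on one projection, combined with an RLS-type preconditioner, attains the optimal threshold among all online rules.

The lower bound uses the fact that the log-likelihood is quadratic in $v$. Whether the same formula governs clustering remains open, as do matrix completion and the behavior exactly at $\gamma^*(a)$.

## Appendix A: Auxiliary Lemmas

Fix $r\in(1,1/\beta)$ and put $\nu=1-1/r$. Then $\int L(x^Tv)^r\,d\mu_0$ is a finite constant. Let $\Gamma$ be any measure whose $x$-marginal is at most $\mu_0$. Hölder's inequality gives, for every set $A$ and unit $v$,
$$\int_AL(x^Tv)\,d\Gamma\le C\,\Gamma(A)^\nu. \tag{3}$$

**Lemma 1.** *Let $\psi:\mathbb R^p\to[0,1]$ have $q=\int\psi\,d\mu_0>0$. There is a coupling $\Gamma$ of $x\sim\psi\mu_0/q$ and $y\sim\mu_0$ such that, for all $\theta\in(0,1)$ and $r>0$,*
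$$\Gamma(\|x-y\|>r)\le q^{-\theta}e^{-\theta(1-\theta)r^2/2}.$$

*Proof.* Tilt the Wiener measure by the density $F=\psi(X_1)/q$. By Föllmer's theorem [16, Theorem 2 and its proof], under the tilted measure $X_t=W_t+\int_0^tw_s\,ds$ for a Brownian motion $W$. Moreover, $\ln F=U+V/2$, where $U=\int_0^1w^TdW$ and $V=\int_0^1\|w\|^2ds$.

Take $x=X_1$ and $y=W_1$, so that $\|x-y\|^2\le V$. Since $F\le1/q$, the exponential supermartingale gives
$$1\ge E e^{-\theta U-\theta^2V/2}\ge q^\theta E e^{\theta(1-\theta)V/2}.$$
Markov's inequality finishes the proof. ∎

The drift is the gradient of the logarithm of a Gaussian smoothing of $\psi$, so the coupling depends measurably on $\psi$. For $q=1$ it has $y=x$.

**Lemma 2.** *Fix $\bar\gamma<1$ and a unit $v$. Let $Y_j$ have i.i.d. rows $y_1,\dots,y_j\sim\mu_v$, and let $Y_j'$ consist of its last $\min(j,\lceil\delta p\rceil)$ rows. For each small $\delta>0$, with probability $1-e^{-\Omega(p)}$, all $j$ with $\gamma_j\le\bar\gamma$ satisfy the following, with $c,C$ independent of $\delta$.*

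*(a) $\Phi_j\succeq cpI$ and $\|Y_j\|\le C\sqrt p$.*

*(b) $|\operatorname{tr}\Phi_j^{-1}-1|\le\delta$ and $|p\operatorname{tr}\Phi_j^{-2}-(1-\gamma_j)^{-1}|\le\delta$.*

*(c) $\beta\|\Phi_j^{-1}Y_j'^T\|\le(1+C\sqrt\delta)\,\lambda/\sqrt{p(1-\gamma_j)}$.*

*Moreover, (2) holds in probability.*

*Proof.* By a union bound and passage to subsequences, it suffices to treat $j/p\to\kappa$, with $\gamma=\lambda^2\kappa<1$.

The spectrum of $Y_j^TY_j/p$ tends to the Marchenko–Pastur law. To the right of the support, its Stieltjes transform $G$ is determined by
$$\zeta=\frac1G+\frac\kappa{1-G},\qquad 0<G<\frac1{1+\sqrt\kappa}.$$
Since $\lambda\sqrt\kappa<1$, the largest eigenvalue is at most $(1+\sqrt\kappa)^2+o(1)$ [8]. The case $\kappa=0$ follows by monotonicity in $j$.

Fixed deviations from both statements have probability $e^{-\Omega(p)}$. For $\|Y_j\|$ this is Gaussian concentration. For the spectral distribution function it is the bounded-differences inequality, since one row changes it by $O(1/p)$.

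Part (a) now follows from
$$1+\lambda\kappa-\beta(1+\sqrt\kappa)^2=\frac{(1-\sqrt\gamma)^2}{1+\lambda}.$$
At $\zeta=(1+\lambda\kappa)/\beta$ we have $G=\beta$ and $-G'=\beta^2/(1-\gamma)$, which gives (b).

For (c), put $\Phi'=\Phi_j+\beta Y_j'^TY_j'$. This is an earlier $\Phi_i$ plus a nonnegative multiple of $I$, and it is independent of $Y_j'$. We have
$$\Phi_j^{-1}Y_j'^T=\Phi'^{-1}Y_j'^T\big(I-\beta Y_j'\Phi'^{-1}Y_j'^T\big)^{-1}.$$
A standard Gaussian matrix $Z$ with $r$ rows satisfies $\|ZA\|\le\|A\|_F+(\sqrt r+t)\|A\|$ with probability at least $1-e^{-t^2/2}$, by [19] and Gaussian concentration. Put $\Sigma=I+\lambda vv^T$ and $t=\sqrt{\delta p}$. Take $A=\Sigma^{1/2}\Phi'^{-1/2}$ and $A=\Sigma^{1/2}\Phi'^{-1}$, and use (a) and (b) at index $i$. This gives
$$\|Y_j'\Phi'^{-1/2}\|\le1+C\sqrt\delta,\qquad \|Y_j'\Phi'^{-1}\|\le\frac{1+C\sqrt\delta}{\sqrt{p(1-\gamma_j)}}.$$
Since $\beta/(1-\beta)=\lambda$, part (c) follows.

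Finally, write $Y_j=Z\Sigma^{1/2}$ and $A=(1+\lambda j/p)I-\beta Z^TZ/p$. Then
$$\Phi_j/p=\Sigma^{1/2}\big[A-(1+\lambda j/p)\beta vv^T\big]\Sigma^{1/2}.$$
By rotational invariance, $v^TA^{-1}v$ has the same limit as $\operatorname{tr}A^{-1}/p$, namely $1$. The matrix inversion lemma gives
$$p\,v^T\Phi_j^{-1}v\to\frac1{(1+\lambda)(1-(1+\lambda\kappa)\beta)}=\frac1{1-\gamma}.\qquad∎$$

## Appendix B: Proof of Theorem 1

Fix $\bar\gamma\in(\gamma,1)$ and $a<a_1<a_2$. Put $m=(\ln p)^{2/3}$ and $\ell=\lceil\ln^2p\rceil$. We build a model in which the effect of selection is clipped, bound the correlation in that model, and show that the clipping almost never acts.

**Stage 1: regular schemes.** Put $q_t=\int c_t\,d\mu_0$. Call a scheme *regular* if:

- it retains a deterministic number $K\le\bar\gamma p/\lambda^2$ of data;
- each $q_t$ lies in $[0,1-\delta_0]\cup\{1\}$;
- at most $n$ steps have $q_t<1$.

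It may thus read up to $n+K$ data.

Given any scheme, take $K=\lfloor\bar\gamma p/\lambda^2\rfloor$. Whenever $q_t>1-\delta_0$, retain $x_t$ and use the seed to simulate the original decision. After step $n$ retain everything, and stop at $K$ retentions.

By (3), the original scheme would have censored a forcibly retained datum with conditional probability at most $C\delta_0^\nu$. For small fixed $\delta_0$, a Chernoff bound shows that this happens fewer than $K-k$ times, outside a negligible event. The original record is then a function of the new one. It suffices to treat regular schemes, and steps with $q_t=0$ can be ignored.

**Stage 2: the clipped model.** Let $\Gamma_t$ be the coupling of Lemma 1 for $c_t$. When $x$ is retained, draw $y$ from $\Gamma_t(\cdot\mid x)$ and add it to the record. Let $\mathcal F_j$ be this record at the $j$th retention. Given $v$ and the past, retention of $(x,y)$ at step $t$ has measure
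$$q_t\,L(x^Tv)\,\Gamma_t(dx,dy). \tag{4}$$

Fix deterministic levels $0<b_1\le\dots\le b_K\le p^{-c}$. While waiting for the $j$th retention, define
$$d=(x-y)1_{\{\|x-y\|\le m\}},\qquad \xi=y^Tv,\qquad \sigma=[d^Tv]_{b_j\|d\|},$$
$$\omega=\beta[\xi]_m\sigma+\beta\sigma^2/2,\qquad \Gamma_t^v=L(\xi)\Gamma_t .$$
Here $\Gamma_t^v$ is a probability measure under which $y\sim\mu_v$. Also,
$$|\omega|\le Cb_jm(1+|\xi|),\qquad \sup|\omega|\le Cb_Km^2\to0. \tag{5}$$

The clipped law $\tilde P$ uses the same prior and scheme, but replaces (4) by $q_te^\omega\Gamma_t^v$. Its retention probability is
$$\tilde q_t(v)=q_t\int e^\omega d\Gamma_t^v=(1+o(1))q_t.$$
Thus $\tilde q_t\le1-\delta_0/2$ if $q_t<1$. If $q_t=1$, then $\omega=0$ and $\tilde q_t=1$.

*Claim.* Suppose that
$$\tilde P\big(|d_j^Tv|>b_j\|d_j\|\text{ for some }j\le K\big)\ \text{is negligible.} \tag{6}$$
Then the true and clipped laws of $(v,\mathcal F_K)$ are at negligible total variation distance.

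To prove this, let $A_t$ be the set where $\|x-y\|>m$, or $|\xi|>m$, or $|d^Tv|>b_j\|d\|$. Off $A_t$ the two retention measures agree. Let $\varepsilon_t$ be the clipped mass of $A_t$.

The first condition contributes at most $Cq_t(q_t^{-1/2}e^{-m^2/8})^\nu\le Ce^{-cm^2}$, by Lemma 1 and (3) applied to $y$. The second contributes at most $Ce^{-cm^2}$. With (6), $\tilde E\varepsilon_t$ is negligible.

Since $L(\xi)e^\omega\ge c$, we have $q_t\Gamma_t(A_t)\le C\varepsilon_t$. The $x$-marginal of $q_t\Gamma_t$ is at most $\mu_0$, so (3) bounds the true mass of $A_t$ by $C\varepsilon_t^\nu$. The step-$t$ kernels, including their censored outcomes, therefore differ by at most $C\varepsilon_t^\nu$. The total distance is at most $C\sum_{t\le n+K}(\tilde E\varepsilon_t)^\nu$, which proves the claim.

From here on, probabilities and moments refer to $\tilde P$.

**Stage 3: a good event.** Build $Y_j$ and $\Phi_j$ from the recorded $y_i$. Let $\mathcal G_j\in\mathcal F_j$ be the event that Lemma 2(a) and (c) hold at $j$, and that
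$$\#\{i\le j:\|d_i\|^2>2a_2\ln p\}\le p^{1-c_1}. \tag{7}$$
For small $c_1>0$, its complement is negligible, as follows.

By (5), given $v$ and $\mathcal F_{i-1}$, the law of $y_i$ has density $1+o(1)$ relative to $\mu_v$. The joint density of $y_1,\dots,y_K$ is thus at most $e^{o(p)}$, so Lemma 2 carries over.

For (7), steps with $q_t<p^{-a_1}$ have total retention probability at most $2np^{-a_1}\le p^{1-c}$. For the other steps, choose $\theta>0$ with $(1-\theta)a_2>a_1$. Lemma 1 and (3) show that a retained pair has $\|d\|^2>2a_2\ln p$ with conditional probability at most $Cp^{-\nu\theta((1-\theta)a_2-a_1)}$. Chernoff bounds for the two counts give (7).

**Stage 4: the posterior score.** Given $\mathcal F_j$, the posterior density on the sphere is
$$\pi_j(v)\propto\prod_{i\le j}L(\xi_i)e^{\omega_i}\prod_{t\text{ censored}}\big(1-\tilde q_t(v)\big).$$
It is positive and Lipschitz. Write $\Pi=I-vv^T$, and let $\nabla$ denote the spherical gradient, defined almost everywhere. Put
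$$\eta=\sigma1_{\{|\xi|<m\}},\qquad g=\beta([\xi]_m+\sigma)1_{\{|d^Tv|<b_j\|d\|\}}\Pi d .$$
Differentiation gives
$$\nabla\big(\ln L(\xi)+\omega\big)=\beta(\xi+\eta)\Pi y+g,$$
$$\nabla\tilde q_t=q_t\int e^\omega\big[\beta(\xi+\eta)\Pi y+g\big]d\Gamma_t^v. \tag{8}$$
Define
$$r_t=\begin{cases}g+\big(\lambda-\beta\xi(\xi+\eta)\big)v,&t\text{ retained},\\ -\nabla\tilde q_t/(1-\tilde q_t),&t\text{ censored}.\end{cases}$$
Let $\rho_i$ be the sum of $r_t$ after the $(i-1)$th retention, up to and including the $i$th. With $\boldsymbol\eta=(\eta_1,\dots,\eta_j)^T$, recursion (1) gives
$$\nabla\ln\pi_j-(p-1)v=-\Phi_jv+\beta Y_j^T\boldsymbol\eta+v+\sum_{i\le j}\rho_i. \tag{9}$$

The key cancellation is that, by (8), the censored outcome removes $g$ from the mean of $r_t$:
$$\tilde E[r_t\mid v,\text{past}]=q_t\int e^\omega\big[\lambda v-\beta(\xi+\eta)y\big]d\Gamma_t^v .$$
We have $\int(\lambda v-\beta\xi y)\,d\Gamma_t^v=0$, and every one-dimensional projection of $y$ has bounded moments. Project on an arbitrary unit vector, and use (5) and $|\eta|\le b_im$. The conditional mean then has norm at most $Cq_tb_im$ during the $i$th wait.

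Let $H_i$ be the sum of $q_t$ over that wait. Since $\tilde q_t\ge q_t/2$,
$$\tilde P(H_i>h\mid v,\mathcal F_{i-1})\le e^{-(h-1)/2}.$$
It follows that $\|\tilde E[\rho_i\mid v,\mathcal F_{i-1}]\|\le Cb_im$.

Equation (8) also gives $\|\nabla\tilde q_t\|\le Cm^2q_t$. Hence $\|\rho_i\|\le C(m^2H_i+m^2+\xi_i^2)$, and $\|\rho_i\|_{L^{2\ell}}\le Cm^2\ell$.

For Hilbert-valued martingale differences and $r\ge2$, Burkholder's inequality [20] gives $\|\sum\Delta_i\|_{L^r}\le(r-1)(\sum\|\Delta_i\|_{L^r}^2)^{1/2}$. Therefore
$$\Big\|\sum_{i\le j}\rho_i\Big\|_{L^{2\ell}}\le Cm\sum_{i\le j}b_i+Cm^2\ell^2\sqrt p. \tag{10}$$

**Stage 5: integration by parts.** For a smooth vector field $\phi$ with Jacobian $\partial\phi$, the divergence theorem on the sphere gives
$$\tilde E\big[\phi^T(\nabla\ln\pi_j-(p-1)v)+\operatorname{tr}(\Pi\,\partial\phi)\,\big|\,\mathcal F_j\big]=0 .$$
Let $u$ be a unit vector computed from $\mathcal F_j$ and independent randomness, and put $\alpha=u^Tv$. Take $\phi=1_{\mathcal G_j}\alpha^{2\ell-1}\Phi_j^{-1}u$. By (9),
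$$\begin{aligned}\tilde E[1_{\mathcal G_j}\alpha^{2\ell}]={}&\tilde E\Big[1_{\mathcal G_j}\alpha^{2\ell-1}u^T\Phi_j^{-1}\Big(\beta Y_j^T\boldsymbol\eta+v+\sum_{i\le j}\rho_i\Big)\Big]\\&+(2\ell-1)\,\tilde E\big[1_{\mathcal G_j}\alpha^{2\ell-2}u^T\Pi\Phi_j^{-1}u\big].\end{aligned}$$
On $\mathcal G_j$ we have $\|\Phi_j^{-1}\|\le C/p$. Apply Hölder's inequality and (10), and use that $w^2\le Aw+B$ implies $w\le A+\sqrt B$. This yields
$$\|1_{\mathcal G_j}u^Tv\|_{L^{2\ell}}\le\big\|1_{\mathcal G_j}\beta\Phi_j^{-1}Y_j^T\boldsymbol\eta\big\|_{L^{2\ell}}+\frac{Cm}p\sum_{i\le j}b_i+\frac{C\ln^6p}{\sqrt p}. \tag{11}$$
Since $|\eta_i|\le b_i\|d_i\|$, (7) gives on $\mathcal G_j$
$$\|\boldsymbol\eta\|^2\le2a_2\ln p\sum_{i\le j}b_i^2+p^{1-c_1}m^2b_j^2. \tag{12}$$
For large $p$, the constants in (11) and (12) do not depend on the levels.

**Stage 6: choice of levels.** Fix $a_3>a_2$ and $\epsilon>0$, and set
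$$T=2a_3\ln p,\qquad b_j^2=p^{-1+\epsilon}(1-\gamma_j)^{-T}.$$
Then $b_K^2\le p^{\mathcal E(a_3,\bar\gamma)+\epsilon}$. The exponent is negative when $(a_3,\bar\gamma,\epsilon)$ is close to $(a,\gamma,0)$, so these levels are admissible.

We have $b_{i-1}/b_i\le e^{-T\lambda^2/(2p)}$, so $\sum_{i\le j}b_i\le Cpb_j/\ln p$. Since $m=o(\ln p)$, the last two terms of (11) are $o(b_j)$.

For the first term, split the rows of $Y_j$ into $Y_j'$ and the older ones. The older levels are at most $p^{-\delta\lambda^2a_3}b_j$, so by Lemma 2(a) those rows contribute $o(b_j)$. Comparison with an integral gives
$$\sum_{i\le j}b_i^2\le b_j^2\Big(1+\frac{p(1-\gamma_j)}{\lambda^2(T-1)}\Big).$$
By (12) and Lemma 2(c), the recent rows contribute at most
$$(1+C\sqrt\delta)\big(\sqrt{a_2/a_3}+o(1)\big)\,b_j .$$
For small $\delta$, the right side of (11) is therefore at most $(1-c)b_j$, uniformly in $j$. Markov's inequality gives
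$$\tilde P(|u^Tv|>b_j)\le(1-c)^{2\ell}+\tilde P(\mathcal G_j^c), \tag{13}$$
which is negligible.

The vector $d_j$ is $\mathcal F_j$-measurable. Applying (13) to $u=d_j/\|d_j\|$, whenever $d_j\ne0$, proves (6). By the claim, the event in (13) is also negligible under the true law. Taking $j=K$ shows that $E[(u^Tv)^2]\le b_K^2$ up to a negligible term. Letting $(a_3,\bar\gamma,\epsilon)\to(a,\gamma,0)$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

Fix $v$. All estimates in this appendix hold with probability tending to one. First let $a>0$ and $\tau^2=2a_0\ln p$, with $a/2\le a_0<a$. Each datum is retained with probability at least $2Q(\tau)=p^{-a_0-o(1)}$. Hence $O(p)$ retentions use only $o(n)$ data.

**Stage 1: one round.** Put $\alpha=u^Tv$ and $w=v-\alpha u$. Retention depends only on $u^Tx$, so Gaussian conditioning gives
$$y_i=z_i+\Big(\frac{\lambda\alpha\,u^Tx_i}{1+\lambda\alpha^2}+g_i\sqrt{\frac\lambda{1+\lambda\alpha^2}}\Big)w. \tag{14}$$
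Here $z_i\sim\mathcal N(0,I)$ and $g_i\sim\mathcal N(0,1)$ are independent of each other, of the past, and of the round's projections. Consequently,
$$h=z+\Big(\frac{\lambda\alpha\Lambda}{1+\lambda\alpha^2}+g\sqrt{\frac\lambda{1+\lambda\alpha^2}}\Big)w, \tag{15}$$
where $z$ and $g$ are standard Gaussian and independent of the past.

There are $O(\tau^2)$ rounds. In all of them,
$$\|z\|=(1+o(1))\sqrt p,\qquad |g|,\ |z^Tv|\le\tau^{1/8},\qquad B\tau^2\le\Lambda^2\le B(\tau^2+C).$$
The last bound is Chebyshev's inequality, since $(u^Tx_i)^2-\tau^2$ has bounded conditional mean and variance.

**Stage 2: power steps.** Suppose that $B\tau^2\ge Mp$. By (15),
$$u+\frac h\Lambda=\frac{u+\lambda\alpha v}{1+\lambda\alpha^2}+e,\qquad \|e\|\le\frac2{\sqrt M},\qquad |e^Tv|\le\frac{C\tau^{1/8}}{\sqrt{Mp}} .$$
Let $\vartheta=\sqrt{1-\alpha^2}/|\alpha|$, and note that $1/|\alpha|\le1+\vartheta$. Suppose that $|e^Tv|=o(|\alpha|)$ and $M\ge M_0(\lambda)$. Comparing components along and orthogonal to $v$, the updated values satisfy
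$$\vartheta^+\le\frac\vartheta{1+\lambda/2}+\frac C{\sqrt M},\qquad|\alpha^+|\le C|\alpha|. \tag{16}$$

The random start has $\tau^{-1/4}\le\sqrt p\,|\alpha|\le\tau$. A burst has $M=\tau$, so (16) applies throughout the first one. At its end,
$$p^{-1/2}\ln^3p\le|\alpha|\le p^{-1/2+o(1)}.$$
Each burst retains $O(p/\sqrt\tau)=o(p)$ data.

**Stage 3: preconditioned rounds.** Fix $\delta$ and $S$ with $S\delta<1$ and
$$\mathcal E_S:=-1+2a_0\ln\frac{1+\delta}{1-(S-1)\delta}<0 .$$
We argue by induction over rounds, maintaining $p^{-1/2}\ln^2p\le|\alpha|\le p^{-c}$.

Consider stage $s$. By (14), each earlier $y_i$ differs from $z_i+\sqrt\lambda g_iv$ by at most $Cp^{-c}(|u^Tx_i|+|g_i|)$. The latter vectors are i.i.d. $\mu_v$, and the total difference has Frobenius norm $o(\sqrt p)$. By Lemma 2, the frozen matrix $\Psi=p\Phi^{-1}$ therefore satisfies
$$\|\Psi\|\le C,\qquad v^T\Psi v\to\frac1{1-s\delta},\qquad\frac{\operatorname{tr}\Psi^2}p\to\frac1{1-s\delta}.$$

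Index the rounds of this stage by $i$. By (15), $h_i$ equals its Gaussian noise plus $\sqrt{\delta p}\,\alpha_{i-1}(v+o(1))$. By induction the $\alpha_i$ share one sign, so
$$f_i=n_i+A_i(v+o(1)),$$
$$A_1=\sqrt{\delta p}\,\alpha_0,\qquad A_i=\frac{A_{i-1}+\sqrt{\varrho_s\delta p}\,\alpha_{i-1}}{\sqrt{1+\varrho_s}}.$$
Here $n_i\sim\mathcal N(0,I)$ is independent of $\Psi$. Hence in all rounds
$$\|\Psi n_i\|^2=\frac{(1+o(1))p}{1-s\delta},\qquad |v^T\Psi n_i|\le\ln p.$$
Since $\ln p\ll|A_i|\ll\sqrt p$, it follows that
$$\alpha_i=\frac{v^T\Psi f_i}{\|\Psi f_i\|}=\frac{(1+o(1))A_i}{\sqrt{p(1-s\delta)}}.$$
Substituting into the recursion gives, uniformly in $i$,
$$\alpha_1^2=(\varrho_s+o(1))\alpha_0^2,\qquad\alpha_i^2=(1+\varrho_s+o(1))\alpha_{i-1}^2\quad(i\ge2).$$

Stage $s$ thus multiplies $\alpha^2$ by $p^{2a_0\ln(1+\varrho_s)+o(1)}$. The product of the factors $1+\varrho_s$ telescopes, and step 2 ends with
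$$\alpha^2=p^{\mathcal E_S+o(1)}.$$
Only the first round of a stage decreases $|\alpha|$, and only by a constant factor. Together with $\mathcal E_S<0$, this closes the induction. Steps 1 and 2 retain $(S\delta+o(1))p/\lambda^2$ data.

**Stage 4: parameters.** For (i), take the largest $S$ with $S\delta<\gamma$. As $a_0\uparrow a$ and $\delta\downarrow0$, we have $\mathcal E_S\to\mathcal E(a,\gamma)$.

For (ii), fix a small $\epsilon>0$. Apply (i) with a budget just below $\gamma^*(a)$ to reach $\alpha^2\ge p^{-\epsilon}$. By (16), $N=\lceil C\epsilon\ln p\rceil$ power steps with $M=M_0$ bring $\vartheta$ below a constant. They retain at most $C\epsilon p$ data, with $C$ independent of $\epsilon$, which fits the budget for small $\epsilon$. The final burst gives $\vartheta\to0$.

The tests cost $O(np)$ operations. Recursion (1), the $S$ inversions, and the $O(\ln p)$ updates cost $O(p^3)$.

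Finally, let $a=0$. A random direction proves (i). For (ii), retain the first $\lfloor\gamma'p/\lambda^2\rfloor$ data, where $1<\gamma'<\gamma$. Their leading eigenvector has $\alpha^2\to(\gamma'-1)/(\gamma'+\lambda)>0$ [9], [10]. Run one burst, with $\tau\to\infty$ so slowly that $\tau\le\ln p$ and $p/Q(\tau)=o(n)$. Then (16) gives $\vartheta\to0$. ∎

## Appendix D: Proof of Theorem 3

Fix $\bar\gamma\in(\gamma,1)$. We first make the scheme regular while preserving its rounds. Enlarge $k_r$ to $K_r=\lceil(1+\delta')k_r+\sqrt p\rceil$, with $\delta'$ so small that $K=\sum_rK_r\le\bar\gamma p/\lambda^2$.

If round $r$ has $q\le1-\delta_0$, run it and then pad it with extra uncensored data. Otherwise retain $K_r$ consecutive data. For small $\delta_0$, (3) and a Chernoff bound show that these suffice to simulate the round, except with probability $e^{-c\sqrt p}$.

Use the clipped model of Appendix B with level $b^{(r)}$ throughout round $r$, where
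$$b^{(1)}=p^{-0.4},\qquad b^{(r+1)}=A\Big(1+\frac{K_r\ln p}p\Big)b^{(r)},$$
and $A\ge2$ is a constant chosen below. By the inequality of arithmetic and geometric means,
$$b^{(R+1)}\le p^{-0.4}\Big[A\Big(1+\frac{\ln p}{\lambda^2R}\Big)\Big]^R\le p^{-0.3}$$
whenever $R\le c_0\ln p$ and $c_0$ is small in terms of $A$ and $\lambda$.

Let $u$ be computed at the end of round $r\ge0$. Combine (11), (12), Lemma 2(a), and $\sqrt x\le1+x$. The right side of (11) is then at most
$$C\sum_{i\le r}\Big(1+\frac{K_i\ln p}p\Big)b^{(i)}+o(b^{(1)})\le\Big(\frac{2C}A+o(1)\Big)b^{(r+1)}.$$
For large $A$, Markov's inequality shows that $\tilde P(|u^Tv|>b^{(r+1)})$ is negligible.

It remains to verify (6). All steps of round $r+1$ with $q_t<1$ use one coupling $\Gamma$, known at the round's start, and the other steps have $d=0$. Draw $(x,y)\sim\Gamma$ using fresh randomness, and apply the preceding bound to $u=d/\|d\|$. This shows that
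$$\tilde E\,\Gamma\big(|d^Tv|>b^{(r+1)}\|d\|\big)$$
is negligible. By (3), Jensen's inequality, and a union bound over steps and rounds, (6) follows.

Under the true law, $E[(u^Tv)^2]$ is therefore at most $p^{-0.6}$ plus a negligible term. ∎
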